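# SUFFICIENT EIGENVECTORS AND THE MINIMAL ERROR OF SPECTRAL COMMUNITY DETECTION IN HETEROGENEOUS GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This article determines the smallest misclassification rate that spectral clustering can reach in the degree-corrected stochastic block model, in the regime where this rate has a nontrivial limit. The number $K$ of classes is fixed but arbitrary, and the mean degree need only be large compared with $\log^4n$. We obtain (i) the joint limit law of the entries of the isolated eigenvectors of any smoothly degree-reweighted modularity matrix, and (ii) $K-1$ eigenvectors, computed from the graph alone, that form a sufficient statistic for the isolated eigenvectors of all these matrices and of all polynomials in them. The Bayes error of this statistic is explicit and is the spectral optimum. For the normalized modularity matrix of Tiomoko Ali and Couillet, we show that the conjectured Gaussianity of the eigenvector fails whenever the degrees are heterogeneous, and we give the exact error.

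*Index Terms*: community detection, spectral clustering, random matrices, sufficiency.

## 1. INTRODUCTION

Spectral clustering represents each node of a graph by its entries in a few eigenvectors, and then groups the resulting points. When degrees are heterogeneous, the outcome depends heavily on the matrix that is diagonalized. We ask how many nodes a given matrix misclassifies, and how small this number can be made.

Tiomoko Ali and Couillet [1] studied the dense degree-corrected stochastic block model (DC-SBM) with class affinities that differ by $\mathcal O(n^{-1/2})$. For one normalized modularity matrix $\mathbf L$, their main result [1, Theorem 3] gives the class-wise means of the isolated eigenvectors. They deduced an error rate for two symmetric classes under a Gaussianity conjecture, and left open the joint fluctuations and the choice of the matrix. In [2] they treated normalization by any power of the degrees, optimized the threshold over that power, and computed class-wise covariances.

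Later optimality results for spectral methods concern the detection threshold. Guionnet et al. [3] related the dense DC-SBM to a spiked Wigner model with inhomogeneous noise. For that model, Pak, Ko and Krzakala [4] derived a matrix by linearizing approximate message passing (AMP). Mergny, Ko and Krzakala [5], whose work is closest to ours, and Bandeira et al. [6] proved that this matrix reaches the AMP threshold, and [5] also gives its overlaps. These results assume a rank-one signal of known strength and a known block-constant variance profile. De and Kunisky [7] proved matching low-degree lower bounds. Entrywise Gaussianity of eigenvectors is proved in [8] for invariant noise and in [9] for nearly constant variances. Ferreira and Metz [10] predict a Gaussian mixture for product profiles by the cavity method. In phase retrieval, the overlap of a single eigenvector was optimized in [11].

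We optimize the misclassification rate itself, at every signal strength and for every $K$. Theorem 1 replaces the means of [1] by the full joint law, for a general class of matrices. Theorem 2 analyzes an adaptive, multi-class version of the matrix of [4]. Theorem 3, our main result, shows that its eigenvectors are *sufficient*: at each node, any other isolated eigenvector is a degree-dependent affine function of them, plus independent noise.

Our approach represents all the matrices on one Hilbert space of paths. One commutation relation then confines their isolated eigenvectors to a subspace that does not depend on the matrix. The representation draws on the tree expansions used for AMP [12, 13], on the Fock space model of variance profiles [14], and on the description of outliers through vector states [15]. Proofs are collected in Section 4.

*Notations:* $\mathcal D(\mathbf v)$ is the diagonal matrix built on $\mathbf v$, the entrywise product is $\circ$, and $\|\mathbf u\|_n^2=\frac1n\sum_iu_i^2$. For a kernel $v$ we write $v[\mathbf q]=\{v(q_i,q_j)\}_{i,j}$. A kernel also denotes its integral operator with respect to $\mu$, and a function its multiplication operator. For a family of vectors, $\mathbf u(i)$ collects their $i$-th entries. The standard normal distribution function is $\Phi$. Limits are in probability unless stated otherwise, and laws are compared in the Wasserstein distance $W_2$.

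## 2. MAIN RESULTS

We treat the general model first and then specialize to two classes.

### 2.1. Heterogeneous model

Node $i$ has a label $g_i\in\{1,\dots,K\}$ and a weight $q_i$. Given these, the adjacency matrix $\mathbf A$ is symmetric with zero diagonal and independent Bernoulli$(P_{ij})$ entries above it.

**Assumption 1.** *As $n\to\infty$:*

1. *$P_{ij}=p_nq_iq_j\big(1+M_{g_ig_j}/\sqrt{np_n}\big)$, where $\mathbf M$ is fixed and symmetric, $p_n\in(0,1]$, $p_n\to p$ and $np_n/\log^4n\to\infty$.*
2. *The $q_i$ are i.i.d. with law $\mu$, of compact support $I\subset(0,1)$.*
3. *The labels are deterministic, and the proportion of class $a$ tends to $c_a>0$.*

The model of [1] is $p_n=1$. Let $(G,Q)\sim\mathbf c\otimes\mu$. Choose an orthonormal basis $x_0=1,x_1,\dots,x_{K-1}$ of $L^2(\mathbf c)$ such that
$$M^\circ_{ab}:=\big[(\mathbf I-\mathbf 1\mathbf c^{\mathsf T})\mathbf M(\mathbf I-\mathbf c\mathbf 1^{\mathsf T})\big]_{ab}=\sum_{k=1}^{K-1}\ell_kx_k(a)x_k(b),\qquad|\ell_1|\ge|\ell_2|\ge\cdots.\tag{1}$$
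The nonzero $\ell_k$ are the nonzero eigenvalues of the matrix $(\mathcal D(\mathbf c)-\mathbf c\mathbf c^{\mathsf T})\mathbf M$ used in [1]. With $\mathbf d=\mathbf A\mathbf 1$, put
$$\mathbf B=\frac1{\sqrt{np_n}}\Big(\mathbf A-\frac{\mathbf d\mathbf d^{\mathsf T}}{\mathbf 1^{\mathsf T}\mathbf d}\Big),\qquad\hat q_i=\frac{d_i}{\sqrt{p_n\mathbf 1^{\mathsf T}\mathbf d}}.$$
A matrix is *admissible* if it has the form
$$\mathbf H=w[\hat{\mathbf q}]\circ\mathbf B+\mathcal D(b(\hat{\mathbf q})),$$
with $w$ symmetric and $C^2$ near $I^2$, and $b$ continuous near $I$. Up to a scalar, $\mathbf L$ is the case $w=1/(st)$, $b=0$. Define the kernels
$$\sigma(s,t)=\sqrt{st(1-pst)},\qquad F(s,t)=\frac{st}{1-pst},$$
and, pointwise, $\omega=\sigma w$, $S=\omega^2$ and $R=\omega\sqrt F=st\,w$.

**Lemma 1** (The bulk). *There is a compact set $\mathcal S\subset\mathbb R$ such that a real $\rho$ lies outside $\mathcal S$ if and only if*
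$$m^{-1}=\rho-b-Sm\tag{2}$$
*has a real continuous solution for which $m^2S$ has spectral radius less than one. This solution $m_\rho$ is then unique.*

Equation (2) is the usual quadratic vector equation; see [5] for a block-constant version of the criterion.

**Theorem 1** (Law of the isolated eigenvectors). *Let Assumption 1 hold, $\mathbf H$ be admissible, $\rho\notin\mathcal S$ and $m=m_\rho$. Each space*
$$E_k=\{\alpha\in C(I):\alpha=\ell_k\,mR\alpha\},\qquad1\le k<K,$$
*is finite dimensional. Choose in it a basis orthonormal for $\int(1-m^2S)^{-1}(\alpha\alpha')\,d\mu$.*

*There is an integer $\kappa_0\ge0$ such that, for all small $\varepsilon>0$, exactly $\kappa_0+\sum_k\dim E_k$ eigenvalues of $\mathbf H$ lie within $\varepsilon$ of $\rho$, with probability tending to one. Their eigenspace has a $\|\cdot\|_n$-orthonormal basis for which the empirical law of $(g_i,\hat q_i,\mathbf u(i))$ converges to that of $(G,Q,U)$, described as follows. Each basis element $\alpha$ of $E_k$ gives a coordinate*
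$$U^{k,\alpha}=\alpha(Q)x_k(G)+Z^{k,\alpha}.$$
*Given $(G,Q)$, the $Z^{k,\alpha}$ are jointly centered Gaussian, with*
$$\operatorname{Cov}(Z^{k,\alpha},Z^{k',\alpha'})=\delta_{kk'}\sum_{j\ge1}\big[(m^2S)^j(\alpha\alpha')\big](Q).\tag{3}$$
*Given $Q$, the other $\kappa_0$ coordinates are independent of $G$ and these coordinates jointly.*

*The convergence holds jointly for finitely many pairs $(\mathbf H,\rho)$. Cross-covariances are given by (3) with $m^2S$ replaced by the kernel $m(s)m'(s)\omega(s,t)\omega'(s,t)$.*

We next construct the optimal eigenvectors. Let $\theta_c=\|F\|^{-1/2}$, where $\|F\|$ is the operator norm on $L^2(\mu)$.

**Lemma 2** (Signal-to-noise profile). *For real $\theta$, the equation*
$$\gamma=\theta^2F\Big(\frac\gamma{1+\gamma}\Big)\tag{4}$$
*has a largest nonnegative solution $\gamma_\theta\in C(I)$. It is zero if $|\theta|\le\theta_c$. Otherwise it is positive, and it is the only nonzero nonnegative solution.*

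Equation (4) is the AMP fixed point equation for a Gaussian prior [3, 4]. Write $\gamma_k=\gamma_{\ell_k}$ and $r=\#\{k:|\ell_k|>\theta_c\}$.

**Algorithm 1.** Define
$$Y_{ij}=\frac{B_{ij}}{1-p_n\hat q_i\hat q_j},\qquad\hat F_{ij}=\frac1n\,\frac{\hat q_i\hat q_j}{1-p_n\hat q_i\hat q_j},\qquad\hat\kappa(\theta)=\frac{2\hat\zeta(1+\hat\zeta)}{\min_i\hat q_i^2},$$
where $\hat\zeta=n\theta^2\max_{ij}\hat F_{ij}$. For $k=1,\dots,K-1$:

1. Form
$$\mathbf H_k(\theta)=\theta\Big(\mathbf Y-\sum_{l<k}\hat\ell_l\,\hat{\mathbf F}\circ\mathbf u_l^\star\mathbf u_l^{\star\mathsf T}\Big)-\theta^2\mathcal D(\hat{\mathbf F}\mathbf 1)-\hat\kappa(\theta)\hat{\mathbf F}.$$
2. Among the $\theta$ with $\theta^2\|\hat{\mathbf F}\|\ge1$ and $\lambda_{\max}(\mathbf H_k(\theta))\ge1$, let $\hat\ell_k$ be one of largest modulus. If there is none, let $\hat\ell_k=0$.
3. Let $\hat{\boldsymbol\gamma}_k\in\mathbb R^n$ be the largest nonnegative solution of (4) with $(\hat\ell_k,\hat{\mathbf F})$ in place of $(\theta,F)$.
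4. Let $\mathbf u^\star_k$ be a top eigenvector of $\mathbf H_k(\hat\ell_k)$, scaled so that $\|\mathbf u_k^\star\|^2=\sum_i\hat\gamma_{ki}/(1+\hat\gamma_{ki})$.

The part $\theta\mathbf Y-\theta^2\mathcal D(\hat{\mathbf F}\mathbf 1)$ is the matrix of [4]. Tuning one parameter per eigenvector was proposed for the Bethe Hessian in [16]. The sum over $l$ removes the outliers created by directions already found, and the last term removes those created by the centering. Changing the value of $p_n$ in these formulas only rescales $\theta$, so the algorithm needs only $\mathbf A$ and $K$. The search may be restricted to any grid of vanishing mesh.

**Theorem 2** (The optimal eigenvectors). *Under Assumption 1, $\max_i|\hat\gamma_{ki}-\gamma_k(q_i)|\to0$ for all $k$. Up to the choice of basis in (1), $\hat\ell_k\to\ell_k$ for $k\le r$, and the empirical law of $(g_i,\hat q_i,\mathbf u^\star(i))$ converges to that of $(G,Q,U^\star)$, where*
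$$U_k^\star=\frac{\gamma_k(Q)x_k(G)+\sqrt{\gamma_k(Q)}\,Z_k}{1+\gamma_k(Q)}\tag{5}$$
*and the $Z_k$ are independent standard Gaussians, independent of $(G,Q)$.*

Here "up to the choice of basis" means that the distance, minimized over all decompositions (1), tends to zero.

We compare Algorithm 1 with the following class of procedures.

**Definition 1** (Spectral method). Fix an integer $N$, finitely many admissible matrices and finitely many continuous symmetric kernels $v$. Start from the list $\{\mathbf 1\}$ and perform $N$ steps. Each step forms a noncommutative polynomial $\mathbf P$, with degree and coefficients bounded by $N$, in the admissible matrices and the matrices $\frac1nv[\hat{\mathbf q}]\circ\mathbf u\mathbf u'^{\mathsf T}$ for listed $\mathbf u,\mathbf u'$. It appends to the list one of the following:

- a product $\mathbf P\mathbf u$ with $\mathbf u$ listed;
- if $\mathbf P$ is symmetric, an *isolated eigenvector*. This is a vector with $\|\mathbf u\|_n\le1$ and $\|\mathbf P\mathbf u-\lambda\mathbf u\|_n\to0$, where at most $N$ eigenvalues of $\mathbf P$ lie within $1/N$ of $\lambda$.

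The coefficients and all choices may depend on the data in any way.

**Remark 1** (Scope). The definition allows several matrices, data-driven tuning, graph filters and deflation, and it includes Algorithm 1. It also covers the adjacency matrix, normalized and regularized Laplacians, and similar uncentered matrices. These have the form $\mathbf H+\sqrt{np_n}\,\mathbf y\mathbf y^{\mathsf T}/n$ after affine rescaling, with $y_i$ a function of $\hat q_i$. One eigenvector is asymptotically proportional to $\mathbf y$, and the others are approximate eigenvectors of the compression of $\mathbf H$ to $\mathbf y^\perp$.

**Theorem 3** (Sufficiency). *Let Assumption 1 hold and let $\mathbf u(i)\in\mathbb R^N$ be produced by any spectral method. Consider the laws of $(G,Q,U^\star,U)$ in which $U^\star$ is given by (5) for some basis (1), and*
$$U=\beta_0(Q)+\beta(Q)U^\star+\Sigma(Q)^{1/2}Z',\tag{6}$$
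*with $\beta_0,\beta,\Sigma$ measurable and $Z'$ standard Gaussian, independent of $(G,Q,U^\star)$. The distance from the empirical law of $(g_i,\hat q_i,\mathbf u^\star(i),\mathbf u(i))$ to this set of laws tends to zero.*

A post-processing step sets $\hat g_i=\psi_n(\hat q_i,\mathbf u(i))$. The measurable map $\psi_n$ may depend on the data and even on the true labels. We call it *stable* if the fraction of nodes for which $\psi_n$ is not constant on the $\delta$-ball around $(\hat q_i,\mathbf u(i))$ vanishes as $n\to\infty$ and then $\delta\to0$. Some such condition is needed to prevent $\psi_n$ from memorizing the labels.

**Corollary 1** (Minimal misclassification rate). *Let*
$$\mathbb P_e^\star=1-\mathbb E\max_a\mathbb P(G=a\mid Q,U^\star).$$
*Every spectral method with stable post-processing misclassifies a fraction at least $\mathbb P_e^\star-o(1)$ of the nodes. Algorithm 1, followed by a stable rule, attains $\mathbb P_e^\star$. If the $K$ centers $(x_k(a))_{k\le r}$ are distinct, such a rule can be computed, up to relabeling, from $\mathbf A$ and $K$ alone.*

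### 2.2. Two-class and homogeneous models

Let $K=2$, $c_1=c_2=\frac12$, $M_{11}=M_{22}$ and $\ell=(M_{11}-M_{12})/2>0$, so that $x_1=\pm1$. Errors are counted up to exchange of the labels. Write $q_-=\min I$.

**Corollary 2** (Clustering performance for two classes).

*(a) The signs of $\mathbf u_1^\star$ have error $\mathbb P_e^\star=\int\Phi(-\sqrt{\gamma_\ell})\,d\mu$. For i.i.d. uniform labels, every estimator, spectral or not, has expected error at least $\mathbb P_e^\star/C-o(1)$, where $C$ depends on $(\mu,p)$ but not on $\ell$.*

*(b) For $\mathbf L$, suppose that $\ell\int m_\rho\,d\mu=1$ for some $\rho>\max\mathcal S$. Put $m=m_\rho$, $h=(1-m^2S)^{-1}m^2$ and $\tau=Sh$. The informative eigenvector has limit law*
$$U=\frac{m(Q)}{(\int h\,d\mu)^{1/2}}\Big(x_1(G)+\sqrt{\tau(Q)}\,Z\Big),\tag{7}$$
*and its signs have error $\mathbb P_e^{\mathbf L}=\int\Phi(-\tau^{-1/2})\,d\mu$. Given $G$, this law is Gaussian if and only if $\mu$ is a point mass.*

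*(c) As $\ell\to\infty$,*
$$-\frac{2\log\mathbb P_e^\star}{\ell^2}\to\int F(q_-,t)\,\mu(dt),\qquad-\frac{2\log\mathbb P_e^{\mathbf L}}{\ell^2}\to\Big(\int\frac{\mu(dt)}{F(q_-,t)}\Big)^{-1}.$$
*The formula conjectured in [1, Corollary 1] gives instead $\big(\iint(1/F)\,d\mu\,d\mu\big)^{-1}$. Unless $\mu$ is a point mass, the exponent of $\mathbf L$ is strictly smaller than both the optimal and the conjectured ones.*

**Remark 2** (Comparison with [1]). In the notation of [1], $\int m\,d\mu=-e_2(\rho)$, and differentiating (2) gives $\int h\,d\mu=e_2'(\rho)$. The squared class mean in (7) is thus the factor $1/(\ell^2e_2'(\rho))$ of [1, Theorem 3]. In the example of [1], where $p=1$ and $\mu$ is uniform on $[0.2,0.8]$, the exponents in (c) are $0.113$ for the optimum, $0.095$ for $\mathbf L$, and $0.231$ for the conjectured formula.

**Remark 3** (Homogeneous model). If $\mu=\delta_{q_0}$, then $\theta_c^2=q_0^{-2}-p$ and $\gamma_\ell=1/\tau=\ell^2/\theta_c^2-1$ for $\ell>\theta_c$. In this case the formula of [1] is correct and $\mathbf L$ is optimal among spectral methods.

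## 3. CONCLUDING REMARKS

The choice of matrix, posed in [1] as a trade-off, has a single answer. The eigenvectors of Algorithm 1 are optimal for nodes of every degree at once, and adding isolated eigenvectors of other matrices cannot help.

The optimum is taken over Definition 1. We do not treat eigenvectors inside the bulk, and nonlinear iterations such as AMP can have a smaller error. For two symmetric classes, Corollary 2(a) limits their gain to a constant factor. The logarithmic condition on the mean degree enters only through Lemma 3 and the uniform consistency of $\hat{\mathbf q}$.

## 4. PROOFS

### 4.1. The path space and proof of Lemma 1

Let $\mathcal E=\bigoplus_{j\ge0}L^2(\mu^{\otimes(j+1)})$. An element $f$ has *levels* $f_j(t_0,\dots,t_j)$. Functions on $I$ act by multiplication in the variable $t_0$. We write $\langle f,f'\rangle_s$ for the inner product with $t_0=s$ held fixed, and $J$ for the embedding of $L^2(\mu)$ as level $0$. If $\langle f,f\rangle_s$ is bounded, set $J_f\varphi=\varphi f$, so that $(J_f^*f')(s)=\langle f,f'\rangle_s$. Define
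$$(\mathcal Cf)_0=0,\qquad(\mathcal Cf)_{j+1}=\omega(t_0,t_1)f_j(t_1,\dots,t_{j+1}),\qquad\mathcal W=b+\mathcal C+\mathcal C^*,$$
and let $\mathcal S=\operatorname{spec}\mathcal W$.

For use in Section 4.2, we allow here $\omega$ and $b$ to take values in Hermitian $D\times D$ matrices. Then $(S\varphi)(s)=\int\omega(s,t)\varphi(t)\omega(s,t)\,\mu(dt)$. From $\mathcal C^*\varphi\,\mathcal C=S\varphi$ we get, for invertible $m$,
$$(1-\mathcal C^*m)\,m^{-1}(1-m\mathcal C)=m^{-1}+Sm-\mathcal C-\mathcal C^*.\tag{8}$$
For Hermitian $m$, put $\Xi\varphi=S(m\varphi m)$. Then $((m\mathcal C)^j)^*(m\mathcal C)^j=\Xi^j1$. We show that a real $\rho$ lies outside $\mathcal S$ if and only if (2) has a continuous Hermitian solution with $\|\Xi^j1\|_\infty<1$ for some $j$. For $D=1$ this is the criterion of Lemma 1.

Given such a solution, $m\mathcal C$ has spectral radius less than one and (8) equals $\rho-\mathcal W$. Hence $\rho\notin\mathcal S$, and $\rho>\max\mathcal S$ if $m>0$. Since $\mathcal C^*J=0$,
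$$(\rho-\mathcal W)^{-1}J\varphi=\sum_{j\ge0}(m\mathcal C)^jJ(m\varphi).\tag{9}$$
In particular $m=J^*(\rho-\mathcal W)^{-1}J$, which proves uniqueness.

Conversely, for large complex $z$, a contraction argument solves (2) with $m_z=\mathcal O(1/|z|)$, and (8) gives (9). Multiplications by continuous functions form a closed space of operators, and $\mathbb C\setminus\mathcal S$ is connected. By analytic continuation, $m_z=J^*(z-\mathcal W)^{-1}J$ is such a multiplication for all $z\notin\mathcal S$. Equation (2) and each level of (9) also persist.

At a real $\rho\notin\mathcal S$, the function $m$ is Hermitian. Apply (9) to $\varphi=m^{-1}e$, with $e$ in an orthonormal basis of $\mathbb C^D$. The levels are square summable, so $\int\operatorname{tr}\Xi^j1\,d\mu\to0$. As $\Xi^j1\succeq0$ and the kernels are bounded, $\|\Xi^{j+1}1\|_\infty\le C\int\operatorname{tr}\Xi^j1\,d\mu\to0$. ∎

### 4.2. The noise has no outliers

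We condition on the weights. Almost surely, the empirical law of $(g_i,q_i)$ tends to $\mathbf c\otimes\mu$. Put $z_{ii}=0$ and
$$z_{ij}=\frac{A_{ij}-P_{ij}}{\sqrt{np_n}\,\sigma(q_i,q_j)}.$$
These variables are centered, $n\mathbb Ez_{ij}^2\to1$ uniformly, and $|z_{ij}|\le\epsilon_n:=C/\sqrt{np_n}$. A *noise matrix* is $\mathbf W=\omega[\mathbf q]\circ\mathbf z+\mathcal D(b(\mathbf q))$. We associate with it the operator $\mathcal W$ above.

**Lemma 3.** *Let $\mathbf P^0$ be a self-adjoint polynomial in noise matrices, and $\mathcal P^0$ the same polynomial in the associated operators. Almost surely, for each $\varepsilon>0$ and all large $n$, $\operatorname{spec}\mathbf P^0\subset\operatorname{spec}\mathcal P^0+[-\varepsilon,\varepsilon]$.*

*Proof.* We use two published results.

(i) By the linearization theorem [17, Theorem 2.2], applied in the algebra of bounded matrix sequences modulo null sequences, the inclusion holds for all self-adjoint polynomials once it holds for all pencils $X=A_0\otimes\mathbf I+\sum_lA_l\otimes\mathbf W_l$ with fixed Hermitian matrices $A_l$. A countable dense set of coefficients suffices.

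(ii) Let $X$ be a Hermitian matrix of size $n'$, equal to its mean plus independent centered summands of norm at most $L$. Put $s^2=\|\mathbb E(X-\mathbb EX)^2\|$, and let $\nu^2$ be the norm of the covariance matrix of its entries. Let $X_{\rm free}$ be the matrix with semicircular entries of the same mean and covariance. By [18, Section 2.3.2], with probability at least $1-2n'e^{-t}$, the spectrum of $X$ lies within
$$C\big\{(\nu s)^{1/2}\log^{3/4}n'+\nu t^{1/2}+L^{1/3}s^{2/3}t^{2/3}+Lt\big\}$$
of that of $X_{\rm free}$.

A pencil is a noise matrix with matrix-valued $\omega$ and $b$. It has $s=\mathcal O(1)$, $\nu=\mathcal O(n^{-1/2})$ and $L=\mathcal O(\epsilon_n)$. With $t=3\log n$, the bound in (ii) vanishes and the failure probabilities are summable.

Realize $X_{\rm free}=b(\mathbf q)+\mathcal C_n+\mathcal C_n^*$, where $b(\mathbf q)$ is block diagonal and
$$\mathcal C_n=\sum_{i<j}(\mathbb Ez_{ij}^2)^{1/2}\,\omega(q_i,q_j)\otimes(E_{ij}+E_{ji})\otimes l_{ij}.$$
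Here $E_{ij}$ are matrix units and the $l_e$ are free creation operators, so $l_e^*l_{e'}=\delta_{ee'}$. For block diagonal $y$, the operator $\mathcal C_n^*y\,\mathcal C_n$ is block diagonal with blocks $\sum_j\mathbb Ez_{ij}^2\,\omega(q_i,q_j)y_j\omega(q_i,q_j)$. If $y_j=\varphi(q_j)+o(1)$ uniformly, with $\varphi$ continuous, these blocks are $(S\varphi)(q_i)+o(1)$ uniformly.

Take $\rho$ outside the spectrum of the limiting pencil, and $m=m_\rho(\mathbf q)$. Then $\|(m\mathcal C_n)^j\|^2\le\|\Xi^j1\|_\infty+o(1)$, so $(1-m\mathcal C_n)^{-1}$ is bounded uniformly in $n$. By the computation (8) with $\mathcal C_n$, the operator $\rho-X_{\rm free}$ is within $o(1)$ of one with a bounded inverse. A fixed neighborhood of $\rho$ therefore avoids $\operatorname{spec}X_{\rm free}$ for large $n$. Since $\|X_{\rm free}\|$ is bounded, compactness completes the proof. ∎

### 4.3. Path sums

Let $\mathcal F=\mathcal E\otimes L^2(\mathbf c)$, and call $\mathcal E\otimes x_k$ *sector* $k$. For $f\in\mathcal F$ with finitely many nonzero levels, all continuous, define $\Psi f\in\mathbb R^n$ by
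$$(\Psi f)_i=\sum_j\ \sum_{i=i_0,i_1,\dots,i_j\text{ distinct}}z_{i_0i_1}\cdots z_{i_{j-1}i_j}\,f_j(q_{i_0},\dots,q_{i_j};g_{i_j}).$$
For any $f\in\mathcal F$, put $U_f=f_0(Q;G)+Z_f$. Given $(G,Q)$, the family $(Z_f)$ is centered Gaussian with covariance $\sum_{j\ge1}\langle f_j,f'_j\rangle_Q$, the label variable being integrated against $\mathbf c$. Thus $\mathbb EU_fU_{f'}=\langle f,f'\rangle$.

**Lemma 4.** *For finitely many $f$ in the domain of $\Psi$, the joint empirical law of $(g_i,q_i,(\Psi f)_i)$ converges to that of $(G,Q,U_f)$. Also, $\|\mathbf W\Psi f-\Psi\mathcal Wf\|_n\to0$ for every noise matrix.*

*Proof.* Level $0$ is deterministic. Consider the expectation of a product of path sums of positive levels, each rooted at one of one or two fixed vertices. A family of paths contributes only if every edge is used at least twice. Suppose its union has $e$ edges, with multiplicities $k_1,\dots,k_e$, and $v$ vertices other than the roots. The families of this shape contribute
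$$\mathcal O\big(n^{v-e}\epsilon_n^{\sum_l(k_l-2)}\big).$$
Each component contains a root, so $v\le e$, with equality only for a forest with one root per tree. Only such forests survive, and only with all $k_l=2$.

In such a forest, a branch attached to a root is entered by exactly two paths. Each of its edges is used twice, so these two paths coincide. The surviving families are therefore pairings of paths with the same root and length. Summing over their vertices gives Wick's formula for the covariance of $Z_f$, uniformly in the roots, and the result factorizes over the two roots.

Hence each empirical mixed moment has the required limiting mean and vanishing variance. The limit law has sub-Gaussian tails and is determined by its moments. This proves the first claim.

For the second, let $f$ have the single level $j$. The diagonal part of $\mathbf W$ acts exactly as $b$. The rest of $(\mathbf W\Psi f)_i$ is a sum over an edge $ii_1$ followed by a self-avoiding path from $i_1$. We use the fact that products of independent centered edge variables are orthogonal unless their edge sets agree. Each edge set occurs $\mathcal O(1)$ times below.

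- Paths avoiding $i$ give exactly $(\Psi\mathcal Cf)_i$.
- Paths reaching $i$ after two or more steps involve $j+1$ distinct edges and $j$ free vertices. Their sum has second moment $\mathcal O(1/n)$.
- Paths stepping straight back to $i$ carry the factor $z_{ii_1}^2$. Its centered part has variance $\mathcal O(\epsilon_n^2/n)$, and the corresponding sum has second moment $\mathcal O(\epsilon_n^2)$. Its mean, summed over $i_1$, gives the path sum of $\mathcal C^*f$ with uniformly $o(1)$ deterministic errors in the coefficients. These errors contribute $o(1)$ to the second moment. ∎

### 4.4. Limits of eigenvectors and proof of Theorem 1

Bernstein's inequality gives $\max_i|\hat q_i-q_i|\to0$. Put
$$\boldsymbol\Delta=\frac{\mathbf A-p_n\mathbf q\mathbf q^{\mathsf T}}{\sqrt{np_n}}=\sigma[\mathbf q]\circ\mathbf z+\tfrac1n\{q_iq_jM_{g_ig_j}\}+o(1).$$
Its norm is bounded by Lemma 3. Expanding $\mathbf d\mathbf d^{\mathsf T}/\mathbf 1^{\mathsf T}\mathbf d$ in powers of $(np_n)^{-1/2}$, as in [1], gives
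$$\mathbf B=\boldsymbol\Pi\boldsymbol\Delta\boldsymbol\Pi^{\mathsf T}+\mathcal O((np_n)^{-1/2}),\qquad\boldsymbol\Pi=\mathbf I-\frac{\mathbf q\mathbf 1^{\mathsf T}}{\mathbf 1^{\mathsf T}\mathbf q}.$$
Class $a$ carries a fraction $c_a+o(1)$ of $\mathbf 1^{\mathsf T}\mathbf q$, so $\boldsymbol\Pi$ replaces $\mathbf M$ by $\mathbf M^\circ$. Let $\eta(s,t)=\sigma(s,t)/(s\,\mathbb EQ)$, viewed as a level-one element of sector $0$, and let $\eta_i=(\Psi\eta)_i$. Since $\mathbf 1^{\mathsf T}(\sigma[\mathbf q]\circ\mathbf z)\mathbf 1$ has variance $\mathcal O(n)$,
$$\mathbf B=\sigma[\mathbf q]\circ\mathbf z+\tfrac1n\{q_iq_j(M^\circ_{g_ig_j}-\eta_i-\eta_j)\}+o(1).$$

After a cutoff, $w$ extends to a periodic $C^2$ function, whose Fourier series converges absolutely. In an entrywise product, each Fourier mode acts by left and right multiplication with diagonal unitary matrices. Hence, for every matrix $\mathbf E$,
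$$\|w[\mathbf q]\circ\mathbf E\|\le C\|w\|_{C^2}\|\mathbf E\|,\qquad\|(w[\hat{\mathbf q}]-w[\mathbf q])\circ\mathbf E\|\le o(1)\|\mathbf E\|.$$
The first bound also lets us replace $p_n$ by $p$ inside kernels. We conclude that, in operator norm,
$$\mathbf H=\mathbf W+\tfrac1n\{R(q_i,q_j)(M^\circ_{g_ig_j}-\eta_i-\eta_j)\}+o(1).\tag{10}$$

*Reduction to a deterministic setting.* Each theorem involves finitely many noise matrices, among which we include $\mathcal D(\mathbf q)$. Fix a countable rational subspace $\mathcal F_0$ of the domain of $\Psi$ that is dense in $\mathcal F$, is stable under the associated operators, and contains $\eta$ and all $J1\otimes x_k$. As our claims are limits in probability, we may pass to a subsequence along which Lemma 4 on $\mathcal F_0$, the approximations above and the limits in Definition 1 hold almost surely. Fix such an outcome. It now suffices to reach each conclusion along a further subsequence of any subsequence.

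Write $\mathbf u\rightsquigarrow f$ if $\limsup_n\|\mathbf u-\Psi f'\|_n\to0$ as $f'\to f$ with $f'\in\mathcal F_0$. By a diagonal argument, every $f\in\mathcal F$ is such a limit. By Lemma 4 and the isometry $f\mapsto U_f$, inner products of convergent sequences converge, and their joint empirical laws converge to those of the $U_f$.

For a bounded sequence of matrices, write $\mathbf P\rightsquigarrow\mathcal P$ if $\mathbf u\rightsquigarrow f$ implies $\mathbf P\mathbf u\rightsquigarrow\mathcal Pf$. This relation respects sums, products and norm limits. Lemma 4 gives $\mathbf W\rightsquigarrow\mathcal W$, acting identically on all sectors.

Call a matrix sequence *compact* if it can be approximated arbitrarily well, in the limit superior of the norm, by finite sums of matrices $\mathbf u\mathbf u'^{\mathsf T}/n$ with convergent $\mathbf u,\mathbf u'$. Its limit is a compact operator. Its norm converges to the norm of that limit, because for finite sums the norm is a continuous function of Gram matrices. Compactness is preserved under multiplication by symmetric convergent sequences. Moreover,
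$$\big\|\tfrac1nv[\mathbf q]\circ\mathbf u\mathbf u'^{\mathsf T}\big\|\le\|v\|_\infty\|\mathbf u\|_n\|\mathbf u'\|_n.$$
Approximating $v$ by polynomials shows that this sequence is compact when $\mathbf u\rightsquigarrow f$ and $\mathbf u'\rightsquigarrow f'$. Its limit is a norm limit of sums of rank-one operators $\langle\varphi'f',\cdot\rangle\varphi f$. It equals $J_fvJ_{f'}^*$ whenever these factors are bounded.

Thus (10) shows that $\mathbf H-\mathbf W$ is compact, and that $\mathbf H\rightsquigarrow\mathcal H$, where $\mathcal H$ acts on the sectors by
$$\mathcal H_0=\mathcal W-JRJ_\eta^*-J_\eta RJ^*,\qquad\mathcal H_k=\mathcal W+\ell_kJRJ^*\quad(k\ge1).\tag{11}$$

**Lemma 5.** *Let $\mathbf P\rightsquigarrow\mathcal P$ be symmetric, with $\mathbf P-\mathbf P^0$ compact and $\mathbf P^0$ as in Lemma 3. Outside $\operatorname{spec}\mathcal P^0$, the eigenvalues of $\mathbf P$ converge with multiplicities to those of $\mathcal P$. Each orthonormal basis of a corresponding eigenspace of $\mathcal P$ is a limit of orthonormal bases of the spectral subspace of $\mathbf P$. If $\|\mathbf u\|_n\le1$ and $\|\mathbf P\mathbf u-\rho\mathbf u\|_n\to0$ with $\rho\notin\operatorname{spec}\mathcal P^0$, then along a subsequence $\mathbf u\rightsquigarrow f$ with $\mathcal Pf=\rho f$.*

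*Proof.* Let $\chi$ be continuous and vanish near $\operatorname{spec}\mathcal P^0$. By polynomial approximation, $\chi(\mathbf P)-\chi(\mathbf P^0)$ is compact, and $\chi(\mathbf P^0)=0$ for large $n$ by Lemma 3. By Weyl's theorem, $\chi(\mathcal P)=\sum_l\chi(\rho_l)\langle f^l,\cdot\rangle f^l$ is a finite sum over eigenvectors. Take $\mathbf u^l\rightsquigarrow f^l$. Then
$$\chi(\mathbf P)-\tfrac1n\sum_l\chi(\rho_l)\mathbf u^l\mathbf u^{l\mathsf T}$$
is compact with limit $0$, so its norm vanishes. Bump functions $\chi$ now give all three claims. For the last, take $\chi(\rho)=1$ and note that $\|\mathbf u-\chi(\mathbf P)\mathbf u\|_n\to0$. ∎

*Proof of Theorem 1.* By (9) and (11), for $k\ge1$ the equation $\mathcal H_kf=\rho f$ holds if and only if
$$f=\sum_{j\ge0}(m\mathcal C)^jJ\alpha\quad\text{with }\alpha\in E_k.\tag{12}$$
For two such vectors, induction on $j$ gives $\langle f_j,f_j'\rangle_s=[(m^2S)^j(\alpha\alpha')](s)$. For different pairs $(\mathbf H,\rho)$ the same induction gives the stated mixed kernel. Different sectors have conditionally uncorrelated Gaussian parts, and in sector $0$ the mean of $U_f$ does not involve $G$. Apply Lemma 5 with $\kappa_0=\dim\ker(\mathcal H_0-\rho)$. ∎

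### 4.5. The common invariant subspace

*Proof of Lemma 2.* The kernel $F$ is continuous and positive, so it has a positive top eigenfunction $\phi$, which we normalize by $\max\phi=1$. If $|\theta|\le\theta_c$, pairing (4) with $\phi$ forces $\gamma=0$. Otherwise $(\theta^2\|F\|-1)\phi$ is a subsolution, and monotone iteration gives a solution above it. Every nonzero nonnegative solution is positive. If two of them had $t=\min\gamma/\gamma'<1$, then
$$\gamma\ge\theta^2F\Big(\frac{t\gamma'}{1+t\gamma'}\Big)>t\gamma'$$
everywhere, a contradiction. ∎

The same proof applies to $\hat{\mathbf F}$, and $\|\hat{\mathbf F}\|\to\|F\|$. If $\theta_n\to\theta$, the empirical solutions extend through their equation to an equicontinuous family of functions near $I$. Their limit points solve (4), and their maxima are at least $\theta_n^2\|\hat{\mathbf F}\|-1$. They therefore converge uniformly to $\gamma_\theta$.

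For $|\theta|>\theta_c$, let $\mathcal C_\theta$ and $\mathcal W_\theta$ correspond to $\omega=\theta\sqrt F$ and $b=-\theta^2F1$. Then $m=1/(1+\gamma_\theta)$ solves (2) at $\rho=1$. Also $\Xi\gamma_\theta\le(\max m)\gamma_\theta$, with $\max m<1$. Section 4.1 gives
$$\max\operatorname{spec}\mathcal W_\theta<1,\qquad J^*(1-\mathcal W_\theta)^{-1}J=m.\tag{13}$$

Now define an operator that removes the *last* edge of a path:
$$(\mathcal Af)_j(t_0,\dots,t_j)=\int\sqrt{F(t_j,t)}\,f_{j+1}(t_0,\dots,t_j,t)\,\mu(dt).$$
It does not depend on $w$ or $b$. Put $\mathcal V_k=\ker(1-\ell_k\mathcal A)\subset\mathcal E$.

**Lemma 6.** *For every admissible matrix and $k\ge1$,*
$$(1-\ell_k\mathcal A)\,\mathcal H_k=\mathcal W\,(1-\ell_k\mathcal A).\tag{14}$$
*If $k>r$, then $\mathcal V_k=\{0\}$. If $k\le r$, there is $f^{\star k}\in\mathcal V_k$ with level zero $\gamma_k/(1+\gamma_k)$ such that*
$$\langle f^{\star k},f\rangle_s=f_0(s)\quad\text{for all }f\in\mathcal V_k\text{ and almost all }s.\tag{15}$$

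*Proof.* The operator $\mathcal A$ commutes with functions of $t_0$ and with $\mathcal C^*$. The vectors $\mathcal A\mathcal Cf$ and $\mathcal C\mathcal Af$ agree on all positive levels. Their levels zero are $\int\omega(s,t)\sqrt{F(s,t)}f_0(t)\,\mu(dt)=Rf_0$ and $0$. Hence
$$\mathcal A\mathcal W-\mathcal W\mathcal A=JRJ^*.$$
Together with $\mathcal AJ=0$, this gives (14).

Write $\ell=\ell_k$. We have $\|\mathcal A^j\|^2=\|F^j1\|_\infty\le C\theta_c^{-2j}$. If $|\ell|\le\theta_c$ and $f\in\mathcal V_k$, then $\|f_i\|=\|\ell^j\mathcal A^jf_{i+j}\|\le C\|f_{i+j}\|\to0$ as $j\to\infty$, so $f=0$.

If $|\ell|>\theta_c$, let $m=1/(1+\gamma_k)$ and define the convergent series
$$f^\star=\sum_{j\ge0}(m\mathcal C_\ell)^jJ(1-m),\qquad\xi=\sum_{j\ge0}(m\mathcal C_\ell)^jJm.$$
The function $(m\mathcal C_\ell)^jJ\varphi$ equals $\varphi(t_j)\prod_{i<j}\ell\,m(t_i)\sqrt{F(t_i,t_{i+1})}$. Consequently
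$$\ell\mathcal A(m\mathcal C_\ell)^{j+1}J\varphi=(m\mathcal C_\ell)^jJ(\ell^2mF\varphi),\qquad\ell\mathcal A^*(m\mathcal C_\ell)^jJm=(m\mathcal C_\ell)^{j+1}J1.$$
By (4), $\ell^2mF(1-m)=1-m$, so the first identity gives $f^\star\in\mathcal V_k$. The second gives $f^\star+\xi=J1+\ell\mathcal A^*\xi$. Thus $J1-f^\star=(1-\ell\mathcal A)^*\xi$ is orthogonal to $\mathcal V_k$. As $\mathcal V_k$ is stable under bounded functions of $t_0$, this orthogonality holds at almost every fixed $t_0=s$, which is (15). ∎

Set $f^{\star k}=0$ for $k>r$. Taking $f=f^{\star k}$ in (15) shows that its positive levels have total conditional squared norm $\gamma_k/(1+\gamma_k)^2$. So the variables $U_{f^{\star k}\otimes x_k}$ have the joint law (5).

### 4.6. Proof of Theorem 2

We show by induction that, along subsequences and for a suitable basis, $\mathbf u_k^\star\rightsquigarrow f^{\star k}\otimes x_k$, that $\hat\ell_k\to\ell_k$ for $k\le r$, and that $\limsup|\hat\ell_k|\le\theta_c$ for $k>r$.

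Assume this for all $l<k$, and fix $|\theta|>\theta_c$. Then $\mathbf H_k(\theta)$ is a noise matrix with limit $\mathcal W_\theta$, plus a compact sequence. We compare the top of its limiting spectrum with $1$ in each sector. Here $R=\theta F$, and $F=\sum_{j\ge1}p^{j-1}(st)^j$ is positive semidefinite.

*Sector $0$.* Put $\zeta=\theta^2\max F$ and $\kappa=2\zeta(1+\zeta)/q_-^2$. The limit is
$$\mathcal W_\theta-\theta(JFJ_\eta^*+J_\eta FJ^*)-\kappa JFJ^*\ \preceq\ \mathcal W_\theta+\frac{\theta^2}\kappa J_\eta FJ_\eta^*,$$
by completing the square. For $f$ of level one, (8) and $m\le1$ give
$$\langle f,(1-\mathcal W_\theta)^{-1}f\rangle=\|m^{1/2}(f+\mathcal C_\theta^*mf)\|^2\le(1+\zeta)\|f\|^2.$$
Since $\|J_\eta\|^2\le q_-^{-2}$, we get $\frac{\theta^2}\kappa\|F\|\,\|J_\eta^*(1-\mathcal W_\theta)^{-1}J_\eta\|\le\frac12$. By (13), the top of the spectrum is below $1$.

*Sectors $1\le l<k$.* The limit is $\mathcal H_l-\theta\ell_lJ_{f^{\star l}}FJ_{f^{\star l}}^*$. By (14), $\mathcal H_l$ preserves $\mathcal V_l$, and $\mathcal V_l$ contains the range of $J_{f^{\star l}}$. The limit therefore splits along $\mathcal V_l\oplus\mathcal V_l^\perp$. On $\mathcal V_l$, (15) says that $J_{f^{\star l}}^*=J^*$, so its quadratic form is that of $\mathcal W_\theta$. On $\mathcal V_l^\perp$ it equals $\mathcal H_l$. The spectrum of $\mathcal H_l$ outside that of $\mathcal W_\theta$ consists of eigenvalues, and by (14) their eigenvectors lie in $\mathcal V_l$. The top of the spectrum is again below $1$.

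*Sectors $l\ge k$.* The limit is $\mathcal W_\theta+\theta\ell_lJFJ^*$. By (13), the operator $(1-\mathcal W_\theta)^{-1/2}JFJ^*(1-\mathcal W_\theta)^{-1/2}$ has the same nonzero spectrum as $m^{1/2}Fm^{1/2}\succeq0$. By (4), the latter has the positive eigenfunction $m^{1/2}\gamma_\theta$ with eigenvalue $\theta^{-2}$. By the Perron–Frobenius theorem this is its largest eigenvalue, and it is simple. So the top of the spectrum is below, equal to, or above $1$ according as $\ell_l/\theta$ is below, equal to, or above $1$. In the case of equality, (12) shows that the eigenspace is spanned by $f^{\star l}$.

The matrices $\mathbf H_k(\theta)$ are uniformly Lipschitz in $\theta$ on bounded sets. They are negative definite for large $|\theta|$, because $\hat{\mathbf F}\succeq0$ and the entries of $\hat{\mathbf F}\mathbf 1$ are bounded below. Lemma 5 therefore gives $\limsup|\hat\ell_k|\le\max(\theta_c,|\ell_k|)$. If $k>r$, it follows that $\hat{\boldsymbol\gamma}_k\to0$ and $\mathbf u_k^\star\rightsquigarrow0$.

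If $k\le r$, every fixed $\theta$ with the sign of $\ell_k$ and $\theta_c<|\theta|<|\ell_k|$ eventually passes the test in step 2. So along a subsequence $\hat\ell_k\to\theta_*\in\{\pm\ell_k\}$, and $\hat{\boldsymbol\gamma}_k$ converges uniformly to $\gamma_k$. The top eigenvalue of $\mathbf H_k(\hat\ell_k)$ is at least $1$, while the limiting spectrum at $\theta_*$ lies in $(-\infty,1]$. That eigenvalue thus tends to $1$.

By Lemma 5, along a subsequence $\mathbf u_k^\star\rightsquigarrow f^\star\otimes x$, where $f^\star$ corresponds to $\theta_*$ and $x$ lies in the span of the $x_l$ with $l\ge k$ and $\ell_l=\theta_*$. By (15), $\|f^\star\|^2=\int\gamma_k/(1+\gamma_k)\,d\mu$, so the scaling in step 4 gives $\|x\|=1$. We take $x$ as the new $x_k$ and complete the basis. This closes the induction. The law (5) was identified after Lemma 6. ∎

### 4.7. Proof of Theorem 3

From the outset, split each class into $N+2$ subclasses of asymptotically equal sizes. This leaves the graph unchanged and adds at least $N+1$ sectors with $\ell_k=0$, which we call null sectors. Let $\mathcal T$ act as $0$ on sector $0$ and as $1-\ell_k\mathcal A$ on each other sector. We claim that, along a subsequence, every listed vector converges to an element of $\ker\mathcal T$. This is true of $\mathbf 1$.

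Consider one step. Pass to a subsequence on which the discrete choices are constant and the coefficients converge, so that $\mathbf P\rightsquigarrow\mathcal P$. If $\mathbf P$ is symmetric, we may symmetrize the polynomial. Obtain $\mathbf P^0$ from the limiting polynomial by replacing each admissible matrix with its noise matrix, and each other generator with $0$. Then $\mathbf P-\mathbf P^0$ is compact.

By (14), $\mathcal T\mathcal H=\mathcal W\mathcal T$ for every admissible matrix. The limits of the other generators have range in $\ker\mathcal T$, by induction and because $\ker\mathcal T$ is closed and stable under functions of $t_0$. Hence
$$\mathcal T\mathcal P=\mathcal P^0\mathcal T.\tag{16}$$
This proves the claim for a product $\mathbf P\mathbf u$.

Now let $\mathbf u$ be an isolated eigenvector. If $|\lambda|\to\infty$, then $\mathbf u\rightsquigarrow0$, so assume $\lambda\to\rho$. The earlier limits have no component in the null sectors, and therefore $\mathcal P=\mathcal P^0$ on each of those sectors. If $\rho$ belonged to $\operatorname{spec}\mathcal P^0$, one approximate eigenvector per null sector would give a space of dimension $N+1$ on which $\mathcal P-\rho$ has norm below $1/(2N)$. Realizing it by convergent sequences, we would find $N+1$ eigenvalues of $\mathbf P$ within $1/N$ of $\lambda$. This contradicts isolation, so $\rho\notin\operatorname{spec}\mathcal P^0$.

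By Lemma 5, along a subsequence $\mathbf u\rightsquigarrow f$ with $\mathcal Pf=\rho f$. By (16), $(\mathcal P^0-\rho)\mathcal Tf=0$, and hence $\mathcal Tf=0$. The claim follows.

By Lemma 6, each limit has the form $f=f^{(0)}\otimes1+\sum_{k\le r}f^{(k)}\otimes x_k$ with $f^{(k)}\in\mathcal V_k$. Put
$$\beta_k=f_0^{(k)}/f_0^{\star k},\qquad e^{(k)}=f^{(k)}-\beta_kf^{\star k}.$$
Then $e^{(k)}$ lies in $\mathcal V_k$ and its level zero vanishes. By (15), $\langle e^{(k)},f^{\star k}\rangle_s=0$ almost everywhere. Therefore
$$U_f=f_0^{(0)}(Q)+\sum_{k\le r}\beta_k(Q)U_k^\star+Z_{f^{(0)}\otimes1+\sum_ke^{(k)}\otimes x_k}.$$
Given $(G,Q)$, the last term is jointly Gaussian with $U^\star$ and uncorrelated with it. Its covariance across the listed vectors depends only on $Q$. This is (6). ∎

### 4.8. Proofs of the corollaries

*Proof of Corollary 1.* Mollify the indicators of $\{\psi_n=a\}$ at scale $\delta$. This gives $C/\delta$-Lipschitz functions $\varphi_a\ge0$ with sum one. They agree with the indicators except at the nodes counted in the definition of stability. By Theorem 3, $\frac1n\sum_i\varphi_{g_i}(\hat q_i,\mathbf u(i))$ is within $o(1)$ of $\mathbb E\varphi_G(Q,U)$ for a law of the form (6). Under that law, $U$ and $G$ are independent given $(Q,U^\star)$, so this expectation is at most $1-\mathbb P_e^\star$. Letting $\delta\to0$ gives the lower bound.

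The Bayes rule for (5) maximizes over $a$ the score
$$\log c_a+\sum_k\Big[(1+\gamma_k(Q))\,U_k^\star x_k(a)-\tfrac12\gamma_k(Q)x_k(a)^2\Big].\tag{17}$$
Among classes with the same center, keep only one of largest proportion. Ties then have probability zero, since $(U_k^\star)_{k\le r}$ has a density given $Q$. By Theorem 2, the rule is stable and attains $\mathbb P_e^\star$.

To estimate the rule, consider measures $\sum_{a\le K}\hat c_a\delta_{\hat x(a)}$ whose coordinates have second moments at most one. They form a $W_1$-compact set. Through (5), with $\hat{\boldsymbol\gamma}_k$ and the empirical law of $\hat q_i$, each predicts a law for $(\hat q_i,\mathbf u^\star(i))$. Choose one whose prediction is closest in $W_1$ to the observed law. (Dividing $\hat{\mathbf q}$ by its largest entry here removes any dependence on $p_n$.)

The true measure achieves distance $o(1)$, so every limit point predicts the true law of $(Q,U^\star)$. Dividing conditional characteristic functions by their Gaussian factor identifies the projection of that limit point on the first $r$ coordinates. If the true projection has $K$ distinct atoms, then up to relabeling $\hat{\mathbf c}\to\mathbf c$ and $\hat x_k\to x_k$ for $k\le r$. The other $\hat x_k$ stay bounded, so their terms in (17) vanish in the limit. The plug-in rule thus attains $\mathbb P_e^\star$. ∎

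*Proof of Corollary 2.* (a) Rule (17) is the sign rule, which gives the formula.

Put $\Gamma=\ell^2F1$ and $P_0=\int\Phi(-\sqrt\Gamma)\,d\mu$. Reveal all weights, and all labels except those of two nodes $i$ and $j$. The edge $ij$ has likelihood ratio $1+o(1)$. Without it, the two labels are observed through independent channels. By the Lindeberg theorem, the log-likelihood ratio for node $i$ is asymptotically normal with mean $\pm2\Gamma(q_i)$ and variance $4\Gamma(q_i)$. Any estimated signs $\hat x_i$ therefore satisfy
$$\mathbb E[\hat x_i\hat x_jx_1(g_i)x_1(g_j)]\le(1-2P_0)^2+o(1).$$
Averaging over $i,j$ and using Jensen's inequality gives $\mathbb E|\frac1n\sum_i\hat x_ix_1(g_i)|\le1-2P_0+o(1)$. The expected error is thus at least $P_0-o(1)$.

Let $\Lambda=\max F/\min F$. If $\ell\le\theta_c$, then $\Gamma\le\Lambda$. Otherwise (4) gives
$$\Gamma-\gamma_\ell=\ell^2F\Big(\frac1{1+\gamma_\ell}\Big)\le\frac{\gamma_\ell}{\min\gamma_\ell}\le\Lambda.$$
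The ratio $\Phi(-\sqrt y)/\Phi(-\sqrt{y+\Lambda})$ is bounded for $y\ge0$. Hence $P_0\le\mathbb P_e^\star\le CP_0$.

(b) For $\mathbf L$ we have $R=1$ and $S(s,t)=1/F(s,t)=1/(st)-p$. So $E_1$ is spanned by $m>0$, and the sum in (3) for $\alpha=\alpha'=m$ is $h-m^2=m^2\tau$. This gives (7) and the error.

The form of $S$ shows that $m$ and $\tau$ are strictly decreasing on $I$. Given $x_1(G)=1$, the variable $V=(\int h\,d\mu)^{1/2}U$ is a mixture of Gaussians with means $m(s)$ and variances $m(s)^2\tau(s)$. Both are maximal only at $q_-$; call their values there $m_-$ and $v_-$. As $y\to\pm\infty$,
$$y^{-2}\log\mathbb Ee^{yV}\to\tfrac12v_-,\qquad\log\mathbb Ee^{yV}\le ym_-+\tfrac12y^2v_-+o(|y|).$$
A Gaussian variable with these properties has variance $v_-$ and mean $m_-$. But $\mathbb EV=\int m\,d\mu<m_-$ unless $\mu$ is a point mass, in which case $V$ is Gaussian.

(c) The first limit follows from $0\le\Gamma-\gamma_\ell\le\Lambda$ and Laplace's method, since $F1$ is minimal at $q_-$.

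As $\rho\to\infty$, (2) gives $m=\rho^{-1}+\mathcal O(\rho^{-3})$. So the root $\rho$ in (b) exists for large $\ell$, with $\rho\sim\ell$, $h\sim\ell^{-2}$ and $\tau\sim\ell^{-2}S1$ uniformly. Since $S1$ is maximal at $q_-$, the second limit follows.

The conjectured error is $\Phi(-y^{-1/2})$, where
$$y=\ell^2\int h\,d\mu-1=\ell^2\Big(\operatorname{Var}m(Q)+\int m^2\tau\,d\mu\Big)\sim\ell^{-2}\int S1\,d\mu.$$
This gives the third exponent. The strict inequalities follow from the inequality between harmonic and arithmetic means, and from the strict monotonicity of $S1$. ∎
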